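# The Exact Bayes Regret of Subset Selection Under a Quality Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner repeatedly buys from a subset of $n$ agents with known costs and unknown qualities, and must keep the average quality of the subset above a threshold. Deva, Abhishek and Gujar introduced this problem and simulated it on random markets. We ask for the least expected regret that any algorithm can achieve on such markets.

When the constraint binds and $n^{1+\varepsilon}\le T\le \exp(n^{o(1)})$, we prove that the optimal regret over $T$ rounds is
$$(2\lambda+o(1))\sqrt{v\,nT\,\ln\min\{nT,n^4\}}.$$
Here $\lambda$ is the shadow price of quality and $v$ is an explicit variance. The upper bound uses a polynomial-time algorithm that does not know the distribution of the agents. The lower bound holds even if every agent is observed in every round.

The logarithm stops growing at $T=n^3$. We show that $n^{3+o(1)}$ is also the number of rounds necessary and sufficient to find the exact optimal subset.

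## 1 Introduction

A cooperative that buys produce from many farms wants a high profit, but it also promises its customers a certain average quality. It learns about a farm only by buying from it. While its estimates are noisy, it must either aim above the promised quality, which costs money, or risk breaking the promise. An online marketplace choosing which sellers to display faces the same decision.

Deva, Abhishek and Gujar [7] modeled this as a combinatorial multi-armed bandit (CMAB) with a quality constraint (QC). A round that violates QC is charged the regret of the worst feasible subset. They state an $O(\ln T)$ regret bound under a separatedness assumption: no subset has average quality slightly below the threshold. Their experiments average over markets with uniformly random qualities and costs. Large random markets are not separated (Section 3.2), so that analysis does not tell us how well a planner can do on them.

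We determine the optimal expected regret, including its leading constant. The intuition is as follows. After $t$ rounds, the total quality of the selected agents is known up to $\sigma=\sqrt{vn/t}$. A safety margin of $z\sigma$ costs $\lambda z\sigma$. It leaves a probability of about $e^{-z^2/2}$ of a violation, which costs order $n$. Balancing the two gives $z^2=\ln(nt)$.

Once $\sigma<1/n$, the indivisibility of the agents matters. In most markets the margin is then free and there is no danger of a violation. In a fraction of about $n\sigma$ of the markets, the margin costs about $1/n$. Balancing within those markets gives $z^2=4\ln n$, however large $t$ is.

Our contributions are:

- We design an algorithm, PESS, that attains the regret in the abstract up to a factor arbitrarily close to one (Theorem 6). It needs no separatedness, no known feasible subset and no knowledge of the prior.
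- We prove the matching lower bound (Theorem 8). It holds under full information, so semi-bandit feedback costs nothing to first order.
- We show that the exact optimum becomes learnable at $n^{3+o(1)}$ rounds. Beyond this point, PESS incurs regret at most $n^{2+o(1)}$ with probability $1-o(1)$, although the optimal expected regret keeps growing as $\sqrt T$ (Theorem 9).

Section 2 reviews related work. Section 3 studies random markets with known qualities. Section 4 presents the algorithm and Section 5 the lower bounds. Section 6 evaluates the constant for uniform markets, and Section 7 concludes.

## 2 Related Work

In CMAB the feasible subsets are usually known [5, 12]. When they have size $\Theta(n)$, the worst-case regret is of order $n\sqrt T$ up to logarithms [12]. Unknown constraints that apply in every round appear in safe linear bandits, where the bounds are $\tilde O(n\sqrt T)$ in dimension $n$ over convex action sets [9, 18]. Gangrade, Chen and Saligrama [9] also prove an $\Omega(\sqrt T)$ lower bound, caused by the limited precision with which a constraint can be located. Hou, Tan and Zhong [10] treat semi-bandits with an unknown variance constraint. These works use other feedback or loss models. The precision obstacle of [9] is also the source of our $\sqrt T$, and we compute its exact cost.

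Without constraints, Lai [13] showed that the optimal Bayes regret is asymptotically a constant times $\ln^2T$. Atsidakou et al. [1] gave finite-time upper bounds. We know of no earlier sharp Bayes regret for subset selection under an unknown constraint.

We borrow several ideas from the study of random knapsacks. Lueker [14] bounded their expected integrality gap by $O(\ln^2 n/n)$, and Lemma 2 is a version of this for our program. Restricting attention to items of small reduced cost is the core method of Balas and Zemel [2]. Lemma 4 adapts the isolation lemma [17] and the gap arguments of Beier and Vöcking [3]. Phased elimination goes back to [8].

The closest work is [7], whose model and regret we adopt, together with its predecessor [11], where the objective depends only on costs. Our proofs do not use the results of either paper.

## 3 Random Markets With Known Qualities

### 3.1 Model and Notations

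1. The agents are $N=\{1,\dots,n\}$, each with unit capacity. The revenue per unit of quality is normalized to one.
2. The quality–cost pairs $(q_i,c_i)$ are independent, with a common density $f$ that is continuous and positive on $[0,1]^2$. We call the list of pairs the *market*.
3. The threshold is $\alpha\in(0,1)$. Agent $i$ has utility $r_i=q_i-c_i$ and excess quality $d_i=q_i-\alpha$. Sums over a subset are written $r(S)$, $d(S)$, and so on.
4. A subset satisfies QC if $d(S)\ge0$. In particular, the empty set does.
5. Let $F(b)=\max\{r(S):d(S)\ge b\}$, with $F(b)=-n$ if there is no such set. The optimal utility is $F(0)$.
6. We assume $\alpha>\alpha_0:=\mathbb E[q_1\mid q_1>c_1]$, so that QC binds. The function $\mu\mapsto\mathbb E[d_1\mathbf 1\{r_1+\mu d_1>0\}]$ is continuous, strictly increasing, negative at $0$ and eventually positive. Its root $\lambda>0$ is the *shadow price*.
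7. Let $v=\mathbb E[q_1(1-q_1)\mathbf 1\{r_1+\lambda d_1>0\}]$.

Fix $\varepsilon\in(0,1)$. Throughout, $n\to\infty$ and the horizon satisfies
$$T\ge n^{1+\varepsilon},\qquad \ell:=\ln(nT)=n^{o(1)}.$$
The letters $C$ and $\kappa$ denote large and small positive constants, independent of $n$ and $T$. We write $X\lesssim Y$ for $X\le\ell^CY$. A quantity is *negligible* if it is $O((nT)^{-p})$ for every $p$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

For the analysis, we generate each agent in two steps. With probability $\min f$, it is marked *plain* and drawn uniformly from the square. Otherwise it is drawn from the residual density.

### 3.2 Structure of the Integer Program

The function $g(\mu)=\sum_i d_i\mathbf 1\{r_i+\mu d_i>0\}$ is nondecreasing. Define
$$\lambda_n=\inf\{\mu\ge0:g(\mu)>0\},\qquad \rho_i=r_i+\lambda_nd_i,\qquad B=\{i:\rho_i>0\}.$$
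Every subset $S$ satisfies
$$r(S)=\rho(B)-\sum_{i\in S\triangle B}|\rho_i|-\lambda_nd(S).\tag{1}$$

We use the following theorem of Lueker [15], as stated in [6, Theorem 1]. There is a constant $C_0$ such that, for $\zeta\in(0,1/3)$ and at least $C_0\ln(1/\zeta)$ independent uniform variables on $[-1,1]$, with probability at least $1-\zeta$ every point of $[-1,1]$ is within $\zeta$ of a subset sum.

**Lemma 1.** *W.o.p. the market is* regular, *meaning that the following hold.*

*(a) $|\lambda_n-\lambda|\lesssim n^{-1/2}$, $|d(B)|\le1$, $\sum_{i\in B}q_i(1-q_i)=(v+o(1))n$, and $F(0)\ge\kappa n$.*

*(b) For $\mu\in[0,2\lambda]$ and $\delta\ge\ell^2/n$, at most $Cn\delta$ agents have $|r_i+\mu d_i|\le\delta$.*

*(c) For $\delta\in[\ell^2/n,\lambda/2]$, we have $g(\lambda_n+\delta)\ge\kappa n\delta$ and $g(\lambda_n-\delta)\le-\kappa n\delta$.*

*(d) Let $\delta\in[\ell^4/n,1/\ell]$. For every $J\subseteq N$ and real $b$ with $|J|,|b|\le n\delta/\ell^3$, there is a set $S$ with*
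$$B\cup J\subseteq S\subseteq B\cup J\cup\{i:|\rho_i|\le\delta\},\qquad b\le d(S)\le b+1/n.$$

*Proof.* Put $a=\min\{\alpha,1-\alpha\}/(2+4\lambda)$. The strip in (b) has probability $O(\delta)$. Chernoff's bound and a union bound over $\mu,\delta$ on a grid of mesh $1/n$ give (b).

For $[\mu,\mu+\delta]\subseteq[0,2\lambda]$, the region $\{d\in[a/2,a],\ -r/d\in(\mu,\mu+\delta)\}$ lies inside the square and has probability at least $\kappa\delta$. The same argument shows that w.o.p. $g(\mu+\delta)-g(\mu)\ge\kappa n\delta$ for all such intervals with $\delta\ge\ell^2/n$. Hoeffding's inequality gives $|g(\lambda)|\le\ell\sqrt n$ w.o.p., and so $|\lambda_n-\lambda|\le C\ell/\sqrt n$. Almost surely the jumps of $g$ have size at most one. Hence $|d(B)|=|g(\lambda_n)|\le1$, and (c) follows.

By (b), the set $B$ differs from $\{i:r_i+\lambda d_i>0\}$ in $o(n)$ agents. Hoeffding's inequality now gives the variance claim. It also shows that the agents with $r_i,d_i>0$ have total utility at least $\kappa n$. This proves (a).

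For (d), take a grid point $\mu\in[0,2\lambda]$ and a power of two $\delta'\in[\ell^4/(8n),1/\ell]$. Consider the plain agents in the parallelogram
$$\{|d|\le a,\ -2\delta'\le r+\mu d\le-\delta'\},$$
which lies inside the square. W.o.p. there are at least $\kappa n\delta'$ of them. Given their identities, their $d_i$ are independent and uniform on $[-a,a]$. Split them into blocks of size $\lceil C_0\ell^2\rceil$. By Lueker's theorem, w.o.p. the subset sums of every block, for every $(\mu,\delta')$, approximate all of $[-a,a]$ within $e^{-\ell^2}$.

Now choose $|\mu-\lambda_n|\le1/n$ and $\delta'\in[\delta/8,\delta/4]$. The blocks then consist of agents with $-\delta\le\rho_i<0$. At least $\kappa n\delta/\ell^2$ blocks avoid $J$. The required correction $b+1/(2n)-d(B\cup J)$ is $O(n\delta/\ell^3)$. Divide it equally among these blocks. Each share is $O(1/\ell)$, so each block can approximate its share. The total error is at most $ne^{-\ell^2}\le1/(2n)$. ∎

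Taking $b=-2/n$ in (d) gives a subset whose average quality is below $\alpha$ by $O(n^{-2})$. Thus the separatedness assumption of [7] fails w.o.p. for every fixed tolerance.

**Lemma 2.** *There is $\Gamma=C\ell^8/n$ such that, in a regular market and for $|b|\le2$,*
$$\rho(B)-\lambda_nb-\Gamma\le F(b)\le\rho(B)-\lambda_nb.$$
*Any set attaining $F(b)$ agrees with $B$ on all agents with $|\rho_i|>\Gamma$.*

*Proof.* The upper bound is immediate from (1). For the lower bound, use Lemma 1(d) with $J=\emptyset$ and $\delta=\ell^4/n$, and bound the sum in (1) by $Cn\delta^2$. The last claim follows from (1) and the lower bound. ∎

### 3.3 The Cost of a Small Margin

The margins we need can be much smaller than $\Gamma$, and then Lemma 2 says little. However, the step function $F$ has average slope $-\lambda$ at these scales too.

**Lemma 3.** *Let $\xi$ depend only on the agents $i>\ell^2$ and their observations, with $|\xi|\le1/2$ w.o.p. For deterministic $0\le b_1\le b_2\le1/2$,*
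$$\mathbb E[F(\xi+b_1)-F(\xi+b_2)]=(\lambda+o(1))(b_2-b_1)+\text{negligible}.$$

*Proof.* Let $u=(1-\alpha)/2$. W.o.p. some plain agent $j\le\ell^2$ has $d_j\in[u,2u]$ and $c_j\le\alpha$. Take the first one. Given $j$, the other agents and $\xi$, the variable $d_j$ is uniform on $[u,2u]$.

Let $F_-$ be the function $F$ for the market without $j$. Since $r_j,d_j>0$, a regular market has $F(x)=r_j+F_-(x-d_j)$ for $|x|\le2$. Averaging over $d_j$, the expectation equals, up to a negligible term,
$$\mathbb E\,\frac1u\int_u^{2u}\!\big[F_-(\xi+b_1-y)-F_-(\xi+b_2-y)\big]dy=\mathbb E\,\frac1u\int_{b_1}^{b_2}\!\big[F_-(\xi+x-2u)-F_-(\xi+x-u)\big]dx.$$
By Lemma 2, w.o.p. the last integrand is $\lambda_nu+O(\Gamma)$ for all $x\in[b_1,b_2]$. It is always bounded by $2n$. ∎

**Definition.** A market is *$y$-stable* if some $S^\star$ has $d(S^\star)\ge y$, and $r(S^\star)>r(S)+y$ for every other $S$ with $d(S)\ge-y$.

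**Lemma 4.** *For $y>0$, the probability that the market is not $y$-stable is at most $C\ell^2ny$ plus a negligible term.*

*Proof.* We may assume $y\le1$. W.o.p. some set has $d(S)\ge y$, and some agent $j\le\ell^2$ has $r_j,d_j>0$. Stability can then fail in two ways.

*Case $F(-y)=F(y)$.* Among the sets with $d(S)\ge-y$, the best two have utilities within $y$. So for some $i$, the best such set containing $i$ and the best avoiding $i$ have utilities within $y$. Given all qualities and the other costs, this confines $c_i$ to an interval of length $2y$. The total probability is $O(ny)$.

*Case $F(-y)>F(y)$.* Let $S'$ attain $F(y)$. Let $S$ maximize $d(S)$ subject to $r(S)>F(y)$. Then $d(S)\in[-y,y)$, both sets contain $j$, and they differ at some agent $i$. Fix $i,j,r_i,r_j$ and all other agents.

- Suppose $i\in S\setminus S'$. Then $F(y)$ is the optimum over sets that contain $j$ and avoid $i$, which is a function of $d_j$. Hence $d(S)$ is $d_i$ plus a function of $d_j$.
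- Suppose $i\in S'\setminus S$. Then $F(y)$ is the optimum over sets that contain both, which is a function of $d_i+d_j$. Hence $d(S)$ is $d_j$ plus a function of $d_i+d_j$.

Either way, $(d_i,d_j)$ lies in a set of area $O(y)$. The vector $(r_i,d_i,r_j,d_j)$ has bounded density and bounded support. Summing over $i$ and $j$ gives $O(\ell^2ny)$. ∎

## 4 Random Markets With Unknown Qualities

### 4.1 Additional Notations

- The planner knows the costs. In round $t$ it selects $S^t\subseteq N$ and observes an independent Bernoulli$(q_i)$ variable for each $i\in S^t$.
- We draw each agent's sequence of observations in advance. The mean of the first $m$ is $\hat q_i(m)$.
- As in [7], the regret $Reg^t$ is $F(0)-r(S^t)$ if $S^t$ satisfies QC. Otherwise it is $L=\max_{d(S)\ge0}(F(0)-r(S))$.
- We have $F(0)\le L\le n$, so events of negligible probability contribute negligible regret.
- The *Bayes regret* is $\mathbb E\sum_{t\le T}Reg^t$, where the expectation includes the market.
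- We put $z=\sqrt{\ln\min\{nT,n^4\}}$ and $\sigma_s=\sqrt{vn/s}$. Note that $2\ln n\le z^2\le4\ln n$.

### 4.2 Price-Based Elimination for Subset Selection (PESS)

PESS keeps a set $I$ of accepted agents and a set $A$ of undecided agents. A *candidate* is a set $I\cup U$ with $U\subseteq A$. The first phase shrinks $A$ until the error due to undecided agents is of lower order. The second phase uses a single margin for the sum over $I$.

Fix $\eta\in(0,\varepsilon/4)$, and set
$$m_k=4^k,\qquad w_k=\ell\,2^{-k},\qquad \delta_k=\ell^9(2^{-k}+1/n).$$
Let $k_0$ be the least $k$ with $\delta_k\le1/\ell$. Let $K$ be the largest $k$ with $m_k\le Tn^{-\eta}$. At level $k$, the estimates $\hat r_i,\hat d_i$ are computed from $\hat q_i(m_k)$.

> **Algorithm 1: PESS**
>
> 1. Set $I=\emptyset$ and $A=N$. Play $N$ for $m_{k_0}$ rounds.
> 2. **Elimination phase.** For $k=k_0,\dots,K$:
>    - (a) Let $\hat g(\mu)=\hat d(I)+\sum_{i\in A}\hat d_i\mathbf 1\{\hat r_i+\mu\hat d_i>0\}$ and $\hat\lambda=\inf\{\mu\ge0:\hat g(\mu)>0\}$.
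>    - (b) Move $i\in A$ to $I$ if $\hat r_i+\hat\lambda\hat d_i>2\delta_k$. Delete it if this quantity is below $-2\delta_k$. Then set $x_k=(\sqrt n+|A|)w_k$.
>    - (c) If a candidate $S$ has $\hat d(S)\ge x_k$, and $\hat r(S)>\hat r(S')+2x_k$ for every other candidate $S'$ with $\hat d(S')\ge-x_k$, *commit* to $S$ for all remaining rounds.
>    - (d) If $k<K$, split $A$ into as few groups of size at most $n\delta_k/\ell^3$ as possible. For each group $J$, play for $m_{k+1}$ rounds a candidate $S\supseteq J$ that minimizes $\hat d(S)$ subject to $\hat d(S)\ge x_k$.
> 3. **Margin phase.** Keep the level-$K$ estimates, and let $\hat V=\sum_{i\in I}\hat q_i(m_K)(1-\hat q_i(m_K))$. For $s=m_K,m_K+1,\dots$, play once a candidate $I\cup U$ that maximizes $\hat r(U)$ subject to
> $$\sum_{i\in I}(\hat q_i(s)-\alpha)+\hat d(U)\ \ge\ M_s:=(1+2\eta)\,z\sqrt{\hat V/s}.\tag{2}$$

The algorithm halts after round $T$. If a step is undefined, it plays $\emptyset$ from then on.

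The value $\hat d(U)$ is determined by two integers, $|U|$ and the number of observed successes in $U$. Dynamic programming over these integers, keeping the two best utilities, performs every step in time polynomial in $n$ and $T$.

### 4.3 Ensuring Quality Constraints

Let $\xi_m=\sum_{i\in B}(\hat q_i(m)-q_i)$. We call a run *clean* if the market is regular and, for all $i$ and all $m\le2T$,
$$|\hat q_i(m)-q_i|\le\ell/\sqrt m,\qquad|\xi_m|\le\ell\sqrt{n/m}.$$
The set $B$ depends only on the market. Hoeffding's inequality therefore shows that a run is clean w.o.p.

**Lemma 5.** *On a clean run, the following hold after step 2(b) of each level $k$ that is reached.*

*(i) Accepted agents have $\rho_i>\delta_k$, deleted agents have $\rho_i<-\delta_k$, and undecided agents have $|\rho_i|\le3\delta_k$.*

*(ii) $|A|\le Cn\delta_k$, and every set attaining $F(b)$ with $|b|\le2$ is a candidate.*

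*(iii) PESS commits only to an optimal set, and it commits if the market is $4x_k$-stable.*

*(iv) The sets in step 2(d) exist and satisfy QC. This step takes $\lesssim4^k$ rounds and incurs regret $\lesssim n+\sqrt n\,2^k+4^k/n$.*

*Proof.* We use induction on $k$. Step 1, or step 2(d) of the previous level, has supplied $m_k$ observations of every agent not yet deleted.

(i) Let $y=\ell^3(2^{-k}+1/n)$ and $\mu=\lambda_n\pm y$. Agents decided earlier have $|\rho_i|>y$, so for them $r_i+\mu d_i$ has the sign of $\rho_i$. For an undecided agent, the indicators in $g$ and $\hat g$ can differ only if $|r_i+\mu d_i|\le(1+2\lambda)w_k$. By Lemma 1(b),
$$|\hat g(\mu)-g(\mu)|\le Cn(w_k+\ell^2/n)\le Cny/\ell.$$
Lemma 1(c) gives $\hat g(\lambda_n-y)<0<\hat g(\lambda_n+y)$. As $\hat g$ is nondecreasing, $|\hat\lambda-\lambda_n|\le y$. Hence $|\hat r_i+\hat\lambda\hat d_i-\rho_i|<\delta_k$, which proves (i).

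(ii) This follows from (i), Lemma 1(b) and Lemma 2, because $\delta_k>\Gamma$.

(iii) A candidate $S$ differs from $B$ only inside $A$. Therefore
$$|\hat d(S)-d(S)|=|\hat r(S)-r(S)|\le|\xi_{m_k}|+|A|w_k\le x_k.\tag{3}$$
A set that passes the test thus satisfies QC and beats every other candidate that satisfies QC. By (ii), it is optimal. In a $4x_k$-stable market, $S^\star$ is optimal and hence a candidate. It passes the test by (3).

(iv) Since $w_k\le\ell^{-9}$, part (ii) gives $2x_k\le n\delta_k/\ell^3$. Apply Lemma 1(d) with $\delta=\delta_k$ and $b=2x_k$. By (i), the resulting set is a candidate containing $J$. By (3), its $\hat d$ lies in $[x_k,3x_k+1/n]$. So the set played exists and has $0\le d(S)\le4x_k+1/n$. By (1) and $F(0)\le\rho(B)$, its regret is at most
$$3\delta_k|A|+\lambda_n(4x_k+1/n)\lesssim n4^{-k}+\sqrt n\,2^{-k}+1/n.$$
There are $O(\ell^3)$ groups, each played $4^{k+1}$ times. ∎

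On a clean run, $x_k$ is at most a deterministic number $\bar x_k\lesssim\sqrt n\,2^{-k}+n4^{-k}$. Let $\pi_k$ be the probability that the market is not $4\bar x_k$-stable. Lemma 4 gives, for $k\le K$,
$$\pi_k\lesssim\min\{1,\ n^{3/2}2^{-k}\}.\tag{4}$$

### 4.4 Regret Analysis of PESS

**Theorem 6.** *The Bayes regret of PESS is at most $(1+4\eta+o(1))\,2\lambda z\sqrt{vnT}$.*

*Proof.* It suffices to count regret on clean runs. We treat the elimination phase, the violating rounds of the margin phase, and its remaining rounds in turn.

*Elimination phase.* Step 1 costs $\lesssim n$, and committing costs nothing. Step 2(d) is executed at level $k$ with probability at most $\pi_k$. By Lemma 5 and (4), its expected regret is $\lesssim n+\sqrt n\,2^k$. The sum over all levels is $\lesssim n+n^{-\eta/2}\sqrt{nT}$, which is $o(\sqrt{nT})$.

*Preliminaries for the margin phase.* Fix $s\in[m_K,m_K+T]$ and let $\tau=|A|w_K$. Then
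$$\tau/\sigma_s\lesssim n^{\eta-\varepsilon/2}+n^{(\eta-1)/2},$$
so $\tau=o(\sigma_s)$. Also $\hat V=(v+o(1))n$, so $M_s=(1+2\eta+o(1))z\sigma_s$. Since $I\subseteq B\subseteq I\cup A$, the left side of (2) is within $2\tau$ of $d(I\cup U)+\xi_s$.

Given a regular market, $\xi_s$ is a sum of independent centered terms bounded by $1/s$, with variance $(1+o(1))\sigma_s^2$. Bernstein's inequality gives, for $0\le x\le2z$,
$$\mathbb P(\pm\xi_s>x\sigma_s\mid\text{market})\le e^{-(1-o(1))x^2/2}.\tag{5}$$

*Violating rounds.* A violation requires $\xi_s>M_s-2\tau\ge(1+\eta)z\sigma_s$. By (5), this has conditional probability at most $n^{-\eta}e^{-z^2/2}$. Reaching the margin phase also requires a market that is not $4\bar x_K$-stable. By (4), the expected cost in this round is
$$\lesssim n^{1-\eta}\max\{(nT)^{-1/2},n^{-2}\}\,\min\{1,n^{(3+\eta)/2}T^{-1/2}\}\le n^{-\eta/2}\sqrt{n/T}.$$
This is $o(\sigma_s)$.

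*Remaining rounds.* Put $b=M_s-\xi_s+2\tau$. Then $|b|\le b'':=2\ell\sqrt{n/s}\le1/2$. A set attaining $F(b)$ is a candidate and satisfies (2). So the set played exists and has utility at least $F(b)-2\tau$.

Unless $\xi_s<-\eta z\sigma_s$, we have $b\le b':=(1+4\eta)z\sigma_s$. By (5), the exception has conditional probability at most $n^{-\eta^2/2}$. Using Lemma 3 with $\xi=0$, the expected regret is at most
$$\mathbb E[F(0)-F(b')]+n^{-\eta^2/2}\,\mathbb E[F(0)-F(b'')]+o(\sigma_s)=(1+4\eta+o(1))\lambda z\sigma_s.$$

All these estimates are uniform in $s$. Finally, $\sum_{s\le m_K+T}\sigma_s\le(2+o(1))\sqrt{vnT}$. ∎

## 5 Lower Bounds

### 5.1 A Better-Informed Planner

Fix $\eta\in(0,1/4)$ and an integer $s\in[T/\ell,T]$, and write $\sigma=\sigma_s$. Suppose agent $i$ has $k_i$ successes among its first $s$ observations. Let $p_i=(k_i+1)/(s+2)$ and
$$H=\{i>\ell^2:\ p_i-c_i+\lambda(p_i-\alpha)>1/\ell\}.$$
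Let $\mathcal F$ consist of the costs, the first $s$ observations of *every* agent, the planner's random bits, and the exact qualities of all agents outside $H$. Any selection made in rounds $1,\dots,s+1$ is $\mathcal F$-measurable.

Put $\bar d_i=\mathbb E[d_i\mid\mathcal F]$ and $\xi=d(H)-\bar d(H)$. Let $E$ be the event that the run is clean and $|\xi|\le1/2$. We call a realization of $\mathcal F$ *good* if $\mathbb P(E^c\mid\mathcal F)\le n^{-3}$.

**Lemma 7.** *W.o.p. $E$ holds and $\mathcal F$ is good. On $E$, every $i\in H$ has $\rho_i\ge1/(2\ell)$. Uniformly over good $\mathcal F$, the conditional law of $\xi/\sigma$ tends to the standard normal law, and*
$$\mathbb P(\xi\le-(1-\eta)z\sigma\mid\mathcal F)\ge e^{-(1-\eta)z^2/2}.\tag{6}$$

*Proof.* Given $\mathcal F$, the qualities in $H$ are independent. The density of $q_i$ is proportional to $f(\cdot,c_i)$ times the Beta$(k_i+1,s-k_i+1)$ density. This Beta law has mean $p_i$ and variance $p_i(1-p_i)/(s+3)$. It is sub-Gaussian with variance proxy $1/(4(s+3))$ [16].

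As $f$ is bounded above and below, $\mathbb P(|q_i-p_i|>x\mid\mathcal F)\le Ce^{-2sx^2}$. As $f$ is uniformly continuous, the posterior density is $1+o(1)$ times the Beta density on $|q-p_i|\le\ell/\sqrt s$. So the posterior variance is $(p_i(1-p_i)+o(1))/s$, and the third absolute central moment is $O(s^{-3/2})$.

It follows that $\xi$ is conditionally sub-Gaussian with variance proxy $O(n/s)$. Hence $E$ holds w.o.p. By Markov's inequality, $\mathcal F$ is good w.o.p.

On $E$, the score defining $H$ is within $1/(2\ell)$ of $\rho_i$. This gives the claim about $\rho_i$, so $H\subseteq B$. With Lemma 1(b), it also gives $|B\setminus H|=o(n)$. Therefore $\operatorname{Var}(\xi\mid\mathcal F)=(1+o(1))\sigma^2$ for good $\mathcal F$. The normal limit follows from the Berry–Esseen theorem [4].

For (6), let $\Phi$ be the normal distribution function. Choose a constant $Y>0$ with $\Phi(-Y)>e^{-(1+\eta)Y^2/2}$, and let $m=\lceil(1-\eta)^2z^2/Y^2\rceil=O(\ln n)$. Each agent contributes variance $O(1/s)$, so we can split $H$ into $m$ blocks, each of variance $(1+o(1))\sigma^2/m$.

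The Berry–Esseen error of a block is $O(m^{3/2}/\sqrt n)=o(1)$. Each centered block sum is thus at most $-Y\sigma/\sqrt m$ with probability at least $e^{-(1+\eta)Y^2/2}$. If this happens in every block, then $\xi\le-(1-\eta)z\sigma$. By independence, the probability is at least $\exp(-(1+\eta)(1-\eta)^2z^2/2-O(1))$. This implies (6), since $z\to\infty$. ∎

### 5.2 Regret of an Arbitrary Algorithm

**Theorem 8.** *Every algorithm has Bayes regret at least $(1-o(1))\,2\lambda z\sqrt{vnT}$. This holds even if it knows $f$ and observes all agents in every round.*

*Proof.* We bound the regret of round $s+1$. Define the $\mathcal F$-measurable quantities
$$G(b)=\max\{r(U):U\subseteq N\setminus H,\ d(U)+\bar d(H)\ge b\},\qquad \Delta=G(\eta z\sigma)-G((1-\eta)z\sigma).$$
On $E$ and for $|b|\le1$, Lemmas 2 and 7 show that every set attaining $F(\xi+b)$ contains $H$. Hence
$$F(\xi+b)=r(H)+G(b).\tag{7}$$
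Fix a good $\mathcal F$. Then $E$ has positive conditional probability, so (7) and Lemma 2 give
$$0\le\Delta\lesssim\max\{\sqrt{n/T},\,1/n\}.$$
We claim that every selection $S$ has conditional expected regret at least $(1-o(1))\Delta$. There are three cases.

1. *$H\not\subseteq S$.* On $E$, if $S$ satisfies QC, then (1) and Lemma 2 show that it loses at least $1/(2\ell)-\Gamma$. Otherwise it loses $L\ge\kappa n$. Both exceed $\Delta$.

2. *$S=H\cup U$ with $U\subseteq N\setminus H$ and $d(U)+\bar d(H)<(1-\eta)z\sigma$.* Then $S$ violates QC whenever $\xi\le-(1-\eta)z\sigma$. By (6), its expected regret is at least
$$\kappa n\big(e^{-(1-\eta)z^2/2}-n^{-3}\big)\ge\tfrac\kappa2\,n^\eta\max\{\sqrt{n/T},1/n\}\ge\Delta.$$

3. *$S=H\cup U$ with $U\subseteq N\setminus H$ and $d(U)+\bar d(H)\ge(1-\eta)z\sigma$.* Then $r(U)\le G((1-\eta)z\sigma)$. With conditional probability $1-o(1)$, both $E$ and $\xi\ge-\eta z\sigma$ hold. In that event $S$ satisfies QC, and
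$$F(0)\ge F(\xi+\eta z\sigma)=r(H)+G(\eta z\sigma).$$
So the regret is at least $\Delta$.

The variable $\xi$ depends only on the agents $i>\ell^2$ and their observations. By the claim, (7) and Lemma 3,
$$\mathbb E\,Reg^{s+1}\ge(1-o(1))\,\mathbb E\big[F(\xi+\eta z\sigma)-F(\xi+(1-\eta)z\sigma)\big]-\text{negligible}=(1-2\eta-o(1))\lambda z\sigma_s.$$
This is uniform in $s$ and in the algorithm. Sum over $T/\ell\le s<T$, and let $\eta\to0$. ∎

Since $\eta$ in Theorem 6 is also arbitrary, Theorems 6 and 8 show that the optimal Bayes regret is
$$\boxed{(2\lambda+o(1))\sqrt{v\,nT\,\ln\min\{nT,n^4\}}.}$$

### 5.3 Finding the Exact Optimum

**Theorem 9.** *(i) For any algorithm and any round $t\le n^{3-\varepsilon}$, the probability that $S^t$ is optimal is $o(1)$.*

*(ii) If $T\ge n^{3+\varepsilon}$, then with probability $1-o(1)$, PESS commits to the optimal set within $n^{3+o(1)}$ rounds and incurs total regret at most $n^{2+o(1)}$.*

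*Proof.* (i) Apply Section 5.1 with $s=T=\lceil n^{3-\varepsilon}\rceil$. On $E$, an optimal set $S$ contains $H$, and $0\le d(S)\le2\Gamma/\lambda$ by (1) and Lemma 2. If $S^t\supseteq H$, then $d(S^t)-\xi$ is $\mathcal F$-measurable. So $\xi$ must fall in a given interval of length $2\Gamma/\lambda=o(\sigma)$. By Lemma 7, this has probability $o(1)$.

(ii) Take the least $k$ with $2^k\ge n^{3/2}\ell^{C}$, where $C$ is large enough that (4) gives $\pi_k=o(1)$. Then $k\le K$. Both claims follow from Lemma 5(iii) and (iv). ∎

## 6 The Uniform Market

The experiments of [7] use $f\equiv1$, for which $\alpha_0=2/3$. Put $h=1/(1+\lambda)$. Given its quality, the probability that an agent has $r_i+\lambda d_i>0$ rises linearly from $0$ at $q_-=\alpha(1-h)$ to $1$ at $q_+=q_-+h$. The equation defining $\lambda$ becomes $h^2(\alpha^3+(1-\alpha)^3)=3(1-\alpha)^2$. Direct integration then gives
$$\lambda=\sqrt{\frac{\alpha^3+(1-\alpha)^3}{3(1-\alpha)^2}}-1,\qquad v=\frac{1-q_-^2-q_-q_+-q_+^2}{6}+\frac{(q_-+q_+)(q_-^2+q_+^2)}{12}.$$

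At the threshold $\alpha=0.7$ used in [7], we get $\lambda\approx0.171$ and $v\approx0.078$. The optimal Bayes regret is then asymptotically about $0.095\sqrt{nT\ln\min\{nT,n^4\}}$. This is a statement about large $n$, and is not a numerical prediction for the ten-agent simulations of [7].

## 7 Conclusion and Future Work

We determined the optimal Bayes regret of subset selection under a binding quality constraint in large random markets. To first order, all of it is the cost of the safety margin. The optimal margin, measured in standard deviations, grows until about $n^3$ rounds. At that point the exact optimum becomes learnable and the margin stops growing.

Our results do not cover the critical threshold $\alpha=\alpha_0$ or horizons beyond $\exp(n^{o(1)})$. The logarithmic factors in PESS were chosen to keep the proofs short, and would need tuning in practice. It would also be interesting to find the corresponding formula when several quality constraints must hold at once.
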